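\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xk}{\mathcal{X}^\delta_\kappa}

\title{The Best Constant in a Uniform Probabilistic Oracle Inequality for Spectral Cut-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jahn proved that a modified discrepancy principle attains the smallest predictive error of spectral cut-off up to a constant. His proof works on a single noise event for all solutions with sufficiently many relevant components. We find the best constant in this uniform inequality for i.i.d.\ noise with finite variance. The result holds in the predictive norm for every operator, and in the strong norm for mildly ill-posed operators. For symmetric noise the threshold is $2.0935\ldots$: a discrepancy-type rule attains every larger constant, and no truncation rule attains a smaller one on any event of positive probability. We also find the threshold for every skewed noise law, for arbitrary estimators, and for solutions that depend on a symmetric part of the noise. In the predictive norm, the optimally tuned modified discrepancy principle has threshold $2.1322\ldots$, against $1+\sqrt2$ for unbiased risk estimation.
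\end{abstract}

\section{Introduction}

We ask how small the constant in an oracle inequality for spectral cut-off can be. The underlying equation is
\begin{equation}
Kx=y,
\end{equation}
posed between infinite-dimensional real Hilbert spaces $\mathcal X$ and $\mathcal Y$. The operator $K$ is compact and injective, has dense range, and has singular system $(\sigma_j,v_j,u_j)$ with $\sigma_1\ge\sigma_2\ge\ldots$ Instead of $y^\dagger=Kx^\dagger$ we observe
\begin{equation}
(y^\delta,u_j)=(y^\dagger,u_j)+\delta z_j,\qquad j\in\N.
\end{equation}
The noise level $\delta>0$ is known, and the $z_j$ are i.i.d.\ with a law $\mu$ of mean zero and variance one. The spectral cut-off estimators are
\[
x_k^\delta:=\sum_{j=1}^k\sigma_j^{-1}(y^\delta,u_j)v_j,\qquad k\in\N_0.
\]
A \emph{rule} is a measurable map from the data to $\N_0$, and an \emph{estimator} is a measurable map from the data to $\mathcal X$. Both may use $\delta$, $K$ and $\mu$. They are not randomised.

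For a solution that is fixed before the noise is drawn, unbiased risk estimation achieves a constant tending to one under suitable conditions. See \cite{shibata,li} for regression and \cite{cgpt} for mildly ill-posed problems. Refined penalties are studied in \cite{cg,golubev}, and lower bounds for sequential rules are given in \cite{bhr}. In deterministic regularisation theory the noise may instead be aligned with the solution in the least favourable way. Oracle-type bounds with explicit constants are known there for the balancing principle \cite{mathe}, which goes back to Lepski \cite{lepski}, and for related rules \cite{rh}.

The modified discrepancy principle of Jahn \cite{jahn21} belongs to both traditions. For $\tau>1$ it selects
\begin{equation}\label{dp}
k^\delta_{\rm dp}:=\max_{m\in\N}\min\Big\{k\ge0:\sum_{j=k+1}^m(y^\delta,u_j)^2\le\tau^2m\delta^2\Big\}.
\end{equation}
Let
\[
\Xk:=\Big\{x\in\mathcal X:\sum_{j\ge\kappa}(Kx,u_j)^2>(\kappa-1)\delta^2\Big\},\qquad\kappa\in\N.
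\]
These are the solutions whose balancing index $\bar k^\delta_{\rm pr}$ from \cite{jahn22} is at least $\kappa$. Theorem 2.1 of \cite{jahn22} shows that for $x^\dagger\in\Xk$
\begin{equation}\label{jahn}
\|K(x^\delta_{k^\delta_{\rm dp}}-x^\dagger)\|\le C_\tau\min_{k}\|K(x_k^\delta-x^\dagger)\|
\end{equation}
with probability tending to one as $\kappa\to\infty$. The constant given there exceeds $12$ for every $\tau$.

The proof of \eqref{jahn} gives more than is stated. It takes place on an event defined by the sums $z_1^2+\dots+z_m^2$ alone. On that event \eqref{jahn} holds for \emph{all} $x^\dagger\in\Xk$ simultaneously, so it survives any dependence between solution and noise. A bound with the supremum over solutions inside the probability is stated explicitly in \cite[Theorem 2.2]{jahnlw}. The distinction between ``for each'' and ``for all'' is also familiar from compressed sensing \cite{cdd}. We determine how far the uniform inequality can be improved. The following is a special case of our results.

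\begin{corollary}\label{cor}
Let $\mu$ be symmetric. Let $\gamma_*=4.3829\ldots$ be the real root of $(\gamma-1)^2(\gamma-4)=\gamma$, so that $\sqrt{\gamma_*}=2.0935\ldots$ Consider either of two settings:
\begin{itemize}
\item $K$ is arbitrary, $\|x\|_w:=\|Kx\|$ and $W_k:=k$;
\item $\sigma_j^2\asymp j^{-q}$ for some $q>0$, $\|x\|_w:=\|x\|$ and $W_k:=\sum_{j\le k}\sigma_j^{-2}$.
\end{itemize}
Define
\begin{equation}\label{kstar}
k_*:=\min\Big\{k\ge0:\|x_m^\delta-x_k^\delta\|_w\le\delta\sqrt{\gamma_*W_m-W_k}-\delta\sqrt{W_m-W_k}\ \ \forall m>k\Big\}.
\end{equation}
For $C>\sqrt{\gamma_*}$ there are noise events $\Omega_\kappa$ with $\PP(\Omega_\kappa)\to1$ as $\kappa\to\infty$ on which
\[
\|x^\delta_{k_*}-x^\dagger\|_w\le C\min_k\|x_k^\delta-x^\dagger\|_w\qquad\text{for all }\delta>0,\ x^\dagger\in\Xk.
\]
For $C<\sqrt{\gamma_*}$ and any $\delta$ and $\kappa$, no rule satisfies this inequality for all $x^\dagger\in\Xk$ on a noise event of positive probability.
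\end{corollary}

The threshold does not depend on $q$, whereas the strong norm constant in \cite[Corollary 1.1]{jahn22} grows exponentially in $q$.

The obstruction is easy to describe in the predictive norm. Among the first $N$ coefficients, let the data equal the noise on the first $11\%$, and $1.19$ times the noise on the rest. Such data come from a faint solution, which is best ignored. They also come from a strong solution together with the reversed noise, and then all $N$ coefficients should be kept. For large $N$, every truncation level loses a factor of about $2.09$ or more in one of the two cases.

Section \ref{sec2} states the general results, and Section \ref{sec3} gives the exact uniform constants of three established rules. The proofs are in Section \ref{sec4}, and Section \ref{sec5} lists numerical values.

\section{Main Results}\label{sec2}

We treat both norms together. Put $w_j=1$ for the predictive norm and $w_j=\sigma_j^{-2}$ for the strong norm. Let $\|x\|_w^2:=\sum_jw_j(Kx,u_j)^2$ and $W_k:=\sum_{j\le k}w_j$. The weights are nondecreasing. Throughout the paper we assume
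\begin{equation}\label{W}
M:=\sup_{k\in\N}\frac{kw_k}{W_k}<\infty.
\end{equation}
This is no restriction in the predictive norm. In the strong norm it holds if $\sup_j\sigma_j/\sigma_{2j}<\infty$, and it excludes severely ill-posed problems.

Write $\theta_j:=(y^\dagger,u_j)/\delta$, $Y_j:=\theta_j+z_j$ and $\|h\|_I^2:=\sum_{j\in I}w_jh_j^2$. The error splits into propagated noise and bias:
\begin{equation}\label{L}
L(k):=\delta^{-2}\|x_k^\delta-x^\dagger\|_w^2=\|z\|_{(0,k]}^2+\|\theta\|_{(k,\infty)}^2,\qquad L_*:=\min_{k\in\N_0}L(k).
\end{equation}
We study the inequality
\begin{equation}\label{OI}
\|\hat x-x^\dagger\|_w\le C\min_{k\in\N_0}\|x_k^\delta-x^\dagger\|_w,
\end{equation}
where $\hat x=x^\delta_{\hat k}$ in the case of a rule $\hat k$. A \emph{noise event} is an event $\{z\in A\}$ with a Borel set $A\subset\R^\N$. We call $C>0$ a \emph{uniform constant} of a rule or estimator if there are noise events $\Omega_\kappa$ with $\PP(\Omega_\kappa)\to1$ on which \eqref{OI} holds for all $\delta>0$ and all $x^\dagger\in\Xk$.

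The noise law enters through one number. With $Q$ the quantile function of $\mu$, let
\begin{equation}
d(\mu):=\Big(\int_0^1\big(Q(t)-Q(1-t)\big)^2\,dt\Big)^{1/2}.
\end{equation}
The Hoeffding--Fr\'echet inequality (see \cite{whitt}) states that square integrable random variables with quantile functions $Q_1,Q_2$ satisfy
\begin{equation}\label{HF}
\|Q_1-Q_2\|_{L^2(0,1)}^2\le\E(X_1-X_2)^2\le\|Q_1-Q_2(1-\cdot)\|^2_{L^2(0,1)}.
\end{equation}
Thus $d(\mu)$ is the largest $L^2$-distance between two variables with law $\mu$. It lies in $[\sqrt2,2]$, and it equals $2$ exactly when $\mu$ is symmetric.

Let $d_0=1.147\ldots$ be the positive root of $d^3+2d^2-d-3$. For $d\ge0$ define $\Gamma(d)$ as the unique $\gamma\ge1$ with
\begin{equation}\label{Gamma}
\begin{cases}
\dfrac{\gamma-1}{2+d}+\dfrac{1-1/\gamma}{2-d}=d&\text{if }0\le d\le1,\\[2ex]
\gamma(\gamma-1)=d(d+2)&\text{if }1\le d\le d_0,\\[1ex]
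\dfrac{d^2}{\gamma}+\dfrac1{(\gamma-1)^2}=1&\text{if }d\ge d_0.
\end{cases}
\end{equation}
The first two equations are equivalent at $d=1$. The last two both give $\gamma=d_0+d_0^2$ at $d=d_0$. So $\Gamma$ is continuous, with $\Gamma(0)=1$ and $\Gamma(2)=\gamma_*$.

\begin{theorem}\label{th1}
Assume \eqref{W} and put $c:=\sqrt{\Gamma(d(\mu))}$.
\begin{itemize}
\item[(a)] Every $C>c$ is a uniform constant of some rule.
\item[(b)] Let $C<c$, $\kappa\in\N$ and $\alpha>0$. There is $N\in\N$ with the following property. For every $\delta>0$ and every rule, a noise event on which \eqref{OI} holds for all
\[
x^\dagger\in\Xk\cap\operatorname{span}(v_1,\dots,v_N)\quad\text{with }\|Kx^\dagger\|\le N\delta
\]
has probability at most $\alpha$.
\end{itemize}
\end{theorem}

Since $N$ does not depend on $\delta$, the solutions in (b) lie in any given source set $\{(K^*K)^\nu\omega:\|\omega\|\le\rho\}$ once $\delta$ is small. A priori smoothness therefore does not lower the threshold. Allowing estimators other than spectral cut-off does lower it.

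\begin{theorem}\label{th2}
Assume \eqref{W}. If ``rule'' is replaced by ``estimator'', both parts of Theorem \ref{th1} hold with $c:=d(\mu)$.
\end{theorem}

By \eqref{Gamma} we have $\Gamma(d(\mu))>d(\mu)^2$, so there is a gap for every noise law. A similar gap, between the factors $3$ and $2$, separates proper from improper density estimation \cite{bkm}.

Our third result connects the uniform inequality to the usual one. Let $r\in[0,1]$ and
\begin{equation}\label{mixed}
z_j=r\xi_j+\sqrt{1-r^2}\,\eta_j,
\end{equation}
where $\xi$ and $\eta$ are independent i.i.d.\ sequences with mean zero and variance one. The solution may depend on $\xi$, but not on $\eta$. For a given rule put
\[
p_\kappa(C):=\sup_{\delta>0}\ \sup_{x^\dagger}\ \PP\big(x^\dagger\in\Xk\text{ and \eqref{OI} fails}\big),
\]
where $x^\dagger$ ranges over all measurable $\mathcal X$-valued functions of $\xi$.

\begin{theorem}\label{th3}
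Assume \eqref{W} and \eqref{mixed}.
\begin{itemize}
\item[(a)] For $C>\sqrt{\Gamma(2r)}$ there is a rule with $p_\kappa(C)\to0$ as $\kappa\to\infty$. It uses $r$, but not the laws of $\xi_1$ and $\eta_1$.
\item[(b)] If $r>0$, $\xi_1$ is symmetric and $C<\sqrt{\Gamma(2r)}$, then $p_\kappa(C)\ge1/2$ for every rule and every $\kappa$.
\end{itemize}
\end{theorem}

At $r=0$ we recover the classical constant one. The formula for the threshold changes at $r=1/2$ and at $r=d_0/2$.

\section{Comparison to established parameter choice strategies}\label{sec3}

For a continuous function $T:[0,1]\to(1,\infty)$ let
\begin{equation}
k_T:=\min\Big\{k\ge0:\|Y\|_{(k,m]}\le T(W_k/W_m)\sqrt{W_m}\ \ \forall m>k\Big\}.
\end{equation}
Note that $\delta\|Y\|_{(k,m]}=\|x_m^\delta-x_k^\delta\|_w$. For $T\equiv\tau$ and the predictive norm, $k_T$ is the modified discrepancy principle \eqref{dp}. This is the identity with Lepski's method observed in \cite[Theorem 3.1]{jahn22}. For $T\equiv\tau$ and the strong norm, $k_T$ is the balancing principle with a constant parameter. The rule \eqref{kstar} corresponds to
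\[
T_*(t):=\sqrt{\gamma_*-t}-\sqrt{1-t},
\]
which increases from about $1.09$ to about $1.84$.

\begin{proposition}\label{propT}
Assume \eqref{W}. Every $C>0$ with $C^2>\max(\gamma_1,\gamma_2)$ is a uniform constant of $k_T$, where
\[
\gamma_1:=\max_{0\le t\le1}\Big[t+\big(T(t)+\sqrt{1-t}\big)^2\Big],\qquad
\gamma_2:=1+\max_{0\le t\le1}\frac{t}{(T(t)-\sqrt{1-t})^2}.
\]
\end{proposition}

Here $\gamma_1$ is the cost of stopping too early and $\gamma_2$ the cost of stopping too late. We also consider, for $\lambda>1$, the smallest minimiser $k_{\rm pen}$ of $\lambda W_k-\|Y\|^2_{(0,k]}$. The choice $\lambda=2$ is unbiased risk estimation.

\begin{theorem}\label{th4}
Assume \eqref{W}. For every $\mu$, the infimum of the uniform constants equals
\[
\max\Big(1+\tau,\frac{\tau}{\sqrt{\tau^2-1}}\Big)\ \text{ for $k_T$ with $T\equiv\tau$},\qquad
\max\Big(1+\sqrt\lambda,\frac1{\sqrt\lambda-1}\Big)\ \text{ for }k_{\rm pen}.
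\]
\end{theorem}

Each expression is smallest when its two entries agree. In the first case $c=1+\tau$ then solves $(c^2-c-1)^2=2$, so
\[
c=\tfrac12\Big(1+\sqrt{5+4\sqrt2}\Big)=2.1322\ldots
\]
In the second case $\lambda=2$, and the value is $1+\sqrt2$. Hence in the predictive norm the modified discrepancy principle with $\tau=1.1322\ldots$ has a better uniform constant than $k_{\rm pen}$ for every $\lambda$. For symmetric noise it misses the optimum over all rules by less than two per cent.

\section{Proofs}\label{sec4}

We begin with a weighted law of large numbers, which takes the place of \cite[Proposition 4.1]{jahn22}.

\begin{proposition}\label{lln}
If $X_1,X_2,\dots$ are i.i.d.\ and integrable, then almost surely
\[
\max_{k\le m}\Big|\sum_{j\le k}w_j(X_j-\E X_1)\Big|=o(W_m)\qquad(m\to\infty).
\]
\end{proposition}
\begin{proof}
Let $P_k:=\sum_{j\le k}(X_j-\E X_1)$. Summation by parts bounds the left side by $2w_m\max_{k\le m}|P_k|$. This is $o(mw_m)$ by the strong law, and \eqref{W} applies.
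\end{proof}

Put $S_k:=\|z\|^2_{(0,k]}$ and $\Delta_m:=\max_{k\le m}|S_k-W_k|$. Almost surely
\begin{equation}\label{noise}
\Delta_m=o(W_m),\qquad\big|\|z\|_{(k,m]}-\sqrt{W_m-W_k}\big|\le\sqrt{2\Delta_m}\quad(k\le m).
\end{equation}
Also $w_m=o(W_m)$ by \eqref{W}. The letter $R$ denotes almost surely finite random variables that depend on the noise, but not on $x^\dagger$ or $\delta$. They may change from line to line.

If $x^\dagger\in\Xk$, then $L(k)\ge w_\kappa(\kappa-1)\ge W_{\kappa-1}$ for $k<\kappa$, and $L(k)\ge S_\kappa$ for $k\ge\kappa$. Hence
\begin{equation}\label{large}
L_*\ge\min(W_{\kappa-1},S_\kappa)\to\infty\quad\text{almost surely as }\kappa\to\infty.
\end{equation}
Consequently, a bound $\delta^{-1}\|\hat x-x^\dagger\|_w\le c\sqrt{L_*}+R$ for all $x^\dagger$ and $\delta$ makes every $C>c$ a uniform constant.

In the lower bounds $\theta$ will depend on a parameter $N$. By \eqref{W},
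\begin{equation}\label{member}
\sum_{j\ge\kappa}\theta_j^2\ge\frac NM\cdot\frac{\|\theta\|^2_{[\kappa,N]}}{W_N}.
\end{equation}
So the solution lies in $\Xk$ for large $N$ whenever the last quotient stays away from zero.

\subsection{A deterministic problem}

For nonnegative $s\in L^2(0,\infty)$ let
\[
F_s(t):=t+\int_t^\infty s^2,\qquad t\ge0.
\]
This is a continuous version of \eqref{L}, with $t$ in place of $W_k$. The next proposition finds the best cut-off when $s$ is only known to lie in a band of width $d$.

\begin{proposition}\label{game}
Let $d>0$ and $\gamma=\Gamma(d)$.
\begin{itemize}
\item[(a)] For every nonnegative $a\in L^2(0,\infty)$ there is $t^*\ge0$ such that $F_s(t^*)\le\gamma\min F_s$ for all $s\in L^2(0,\infty)$ with $a\le s\le a+d$.
\item[(b)] There is a step function $s$ with values in $[0,1]$, vanishing outside $(0,1]$ and with $F_s(0)>0$, such that for $s':=(s+d)\chi_{(0,1]}$
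\[
\max\Big(\frac{F_s(t)}{F_s(0)},\frac{F_{s'}(t)}{F_{s'}(1)}\Big)\ge\gamma\qquad\text{for all }t\ge0.
\]
\end{itemize}
\end{proposition}

\begin{proof}
We first collect some algebra. We have $\gamma>1$ and
\begin{equation}\label{cases}
\gamma\ge d+d^2\ \text{ if }d\le d_0,\qquad d^2<\gamma\le d+d^2\ \text{ if }d\ge d_0.
\end{equation}
Indeed, for $d\le1$ the left side of the first equation in \eqref{Gamma} increases in $\gamma$ and is at most $d$ at $\gamma=1+d$. So $\gamma\ge1+d\ge d+d^2$. In the other two equations, insert $d+d^2$ for $\gamma$ and use monotonicity. Both comparisons reduce to the sign of $d^3+2d^2-d-3$.

Put $p_1:=(1-d)_+$, $p_2:=\min(1,(\gamma-d^2)/d)$ and
\[
H:=\max_{x\ge1}\big[\gamma+2dx-(\gamma-d^2)x^2\big]>0.
\]
The maximum is attained at $x=1/p_2$. We claim that
\begin{equation}\label{key}
\gamma(\gamma-1)=H\Big(1-\frac{(\gamma-1)p_1^2}{1-p_1^2}\Big).
\end{equation}
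For $d\le d_0$, \eqref{cases} gives $p_2=1$ and $H=d(2+d)$. If $d\le1$, then $1-p_1^2=d(2-d)$, and \eqref{key} follows on multiplying the first equation of \eqref{Gamma} by $\gamma H/d$. If $1\le d\le d_0$, then $p_1=0$ and \eqref{key} is the second equation. If $d\ge d_0$, then $p_1=0$ and the third equation gives
\[
H=\gamma-1+\frac{\gamma}{\gamma-d^2}=\gamma-1+(\gamma-1)^2=\gamma(\gamma-1).
\]

(a) Write $F=F_a$. Let $t_0$ be the smallest minimiser of $F$ and put $F_0:=F(t_0)$. Define
\[
G(t):=t-\int_0^t(a+d)^2,\qquad\mathcal J:=\{t\ge t_0:F(t)\le\gamma F_0\}.
\]
The set $\mathcal J$ is nonempty and compact. Let $t^*$ be the smallest minimiser of $G$ on $\mathcal J$. Thus, among the cut-offs beyond $t_0$ that are acceptable for the weakest signal, we take the best one for the strongest.

As $F\le F_s$, it suffices to show that $F_s(t^*)-F_s(t)\le(\gamma-1)F(t)$ for all $t$. For $t\le t^*$,
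\[
F_s(t^*)-F_s(t)=\int_t^{t^*}(1-s^2)\le F(t^*)-F(t)\le(\gamma-1)F(t).
\]
For $t>t^*$ we have $F_s(t^*)-F_s(t)\le G(t^*)-G(t)$. This is nonpositive if $t\in\mathcal J$.

It remains to treat $t>t^*$ with $t\notin\mathcal J$. Let $t_1:=\max(\mathcal J\cap[0,t])$, so that $F(t_1)=\gamma F_0<F(t)$. Put
\[
l_1:=t_1-t_0,\quad l_2:=t-t_1,\quad\beta_1:=\|a\|_{L^2(t_0,t_1)},\quad\beta_2:=\|a\|_{L^2(t_1,t)}.
\]
The definition of $F$ gives
\begin{equation}\label{rel}
\beta_1^2+\beta_2^2\le F_0,\qquad l_1-\beta_1^2=(\gamma-1)F_0,\qquad l_2-\beta_2^2=F(t)-\gamma F_0>0.
\end{equation}
Both $t_0$ and $t_1$ lie in $\mathcal J$, so $G(t^*)\le\min(G(t_0),G(t_1))$. With $g:=\big(l_1-(\beta_1+d\sqrt{l_1})^2\big)_+$, the triangle inequality in $L^2$ yields
\[
G(t^*)\le G(t_1)-g,\qquad G(t_1)-G(t)\le(\beta_2+d\sqrt{l_2})^2-l_2.
\]
Therefore
\begin{align*}
G(t^*)-G(t)-(\gamma-1)F(t)
&\le\gamma\beta_2^2+2d\beta_2\sqrt{l_2}-(\gamma-d^2)l_2-\gamma(\gamma-1)F_0-g\\
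&\le H\beta_2^2-\gamma(\gamma-1)F_0-g\\
&\le\frac{H}{1-p_1^2}\big(p_1^2l_1-\beta_1^2\big)-g.
\end{align*}
The first step uses the last relation in \eqref{rel}. The second uses the definition of $H$ with $x=\sqrt{l_2}/\beta_2>1$, or $\gamma>d^2$ if $\beta_2=0$. The third uses \eqref{key} and the first two relations in \eqref{rel}.

The final expression is nonpositive if $\beta_1\ge p_1\sqrt{l_1}$. Otherwise $d<1$, and
\[
\frac{H}{1-p_1^2}=\frac{2+d}{2-d},\qquad g=\big(p_1\sqrt{l_1}-\beta_1\big)\big((1+d)\sqrt{l_1}+\beta_1\big).
\]
The expression then equals
\[
-\frac{2d}{2-d}\big(p_1\sqrt{l_1}-\beta_1\big)\big(\sqrt{l_1}-\beta_1\big)\le0.
\]

(b) Let $l_1:=(\gamma-1)/(1-p_1^2)$, $l_2:=(1-l_1p_1^2)/p_2^2$ and $l:=l_1+l_2$. By \eqref{key} we have $Hl_2p_2^2=\gamma(\gamma-1)$, so $l_2>0$. Let $s=p_1$ on $(0,l_1]$ and $s=p_2$ on $(l_1,l]$. Let $s'=s+d$ on $(0,l]$, and let both vanish beyond $l$.

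Since $s\le1$, the function $F_s$ is nondecreasing. It has $F_s(0)=1$ and $F_s(l_1)=\gamma$. Hence $F_s(t)\ge\gamma F_s(0)$ for $t\ge l_1$.

Since $p_1+d\ge1$, the function $F_{s'}$ is nonincreasing on $[0,l_1]$. Moreover $F_{s'}(l)=l=F_s(l)=\gamma+l_2(1-p_2^2)$, and so
\[
F_{s'}(l_1)-\gamma l=l_2\big((p_2+d)^2-1\big)-(\gamma-1)l=Hl_2p_2^2-\gamma(\gamma-1)=0.
\]
Hence $F_{s'}(t)\ge\gamma F_{s'}(l)$ for $t\le l_1$. Replacing $s$ by $s(l\,\cdot)$ proves (b).
\end{proof}

\subsection{Upper bounds}

We use geometrically growing blocks, a standard device in adaptive estimation \cite{ct}. Fix $\varepsilon\in(0,1)$. Let $n_0:=0$, and let $n_i$ be the smallest $n>n_{i-1}$ with $W_n\ge(1+\varepsilon)W_{n_{i-1}}$. Put
\[
I_i:=(n_{i-1},n_i],\qquad V_i:=W_{n_i}-W_{n_{i-1}},\qquad|h|_i:=\|h\|_{I_i}/\sqrt{V_i}.
\]
Minimality of $n_i$ and $w_n=o(W_n)$ give a constant $R_0$ such that
\begin{equation}\label{blocks}
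V_i\ge\tfrac\varepsilon2W_{n_i},\qquad W_{n_i}\le(1+2\varepsilon)W_{n_{i-1}}+R_0.
\end{equation}
By the first inequality and Proposition \ref{lln}, weighted averages of i.i.d.\ integrable variables over $I_i$ converge almost surely to their mean.

Given $d\ge0$ and statistics $a_i\ge0$, we define the \emph{block rule} $\hat k$ as follows. Let $a$ be the step function with value $a_i$ on $(W_{n_{i-1}},W_{n_i}]$. Take $t^*$ as constructed in the proof of Proposition \ref{game}(a), for the width $d+\varepsilon$. Let $\hat k$ be the smallest $n_i$ with $W_{n_i}\ge t^*$. If $a\notin L^2$, put $\hat k=0$.

\begin{proposition}\label{transfer}
Suppose that
\begin{equation}\label{band}
a_i-e_i\le|\theta|_i\le a_i+d+\varepsilon+e_i\qquad\text{for all }i,
\end{equation}
where $e_i\ge0$ and $\bar e:=(\sum_iV_ie_i^2)^{1/2}<\infty$. Then, with $\gamma=\Gamma(d+\varepsilon)$,
\[
\sqrt{L(\hat k)}\le(1+3\varepsilon)\sqrt{\gamma L_*}+2(1+\sqrt\gamma)\,\bar e+R.
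\]
\end{proposition}
\begin{proof}
Let $s$ be the step function with value $|\theta|_i$ on $(W_{n_{i-1}},W_{n_i}]$. Put $\bar L(k):=W_k+\|\theta\|^2_{(k,\infty)}$, so that $\bar L(n_i)=F_s(W_{n_i})$. Rounding up to the end of a block does not increase the bias. So \eqref{blocks} gives
\[
\bar L(\hat k)\le(1+2\varepsilon)F_s(t^*)+R_0,\qquad\min F_s\le(1+2\varepsilon)\min\bar L+R_0.
\]
Since $|L(k)-\bar L(k)|\le\Delta_k=o(W_k)$, it follows that
\begin{equation}\label{round}
L(\hat k)\le(1+3\varepsilon)F_s(t^*)+R,\qquad\min F_s\le(1+3\varepsilon)L_*+R.
\end{equation}
By \eqref{band} we have $a\in L^2$, and $\tilde s:=\min(\max(s,a),a+d+\varepsilon)$ satisfies $\|s-\tilde s\|_{L^2}\le\bar e$. Hence $|\sqrt{F_s}-\sqrt{F_{\tilde s}}|\le\bar e$ everywhere. Proposition \ref{game}(a), applied to $\tilde s$, gives
\[
\sqrt{F_s(t^*)}\le\sqrt{\gamma\min F_s}+(1+\sqrt\gamma)\,\bar e.
\]
Combining this with \eqref{round} finishes the proof.
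\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}(a)]
Let $d=d(\mu)$. For $h\in\R^{I_i}$, let $Q_{i,h}$ be the quantile function of the law that puts mass $w_j/V_i$ on $h_j$ for $j\in I_i$. Let $\mathcal C_i$ be the closed convex hull of
\[
\{h\in\R^{I_i}:\|Q_{i,h}-Q\|_{L^2(0,1)}\le\varepsilon/2\},
\]
or $\{0\}$ if this set is empty. By \eqref{HF}, two points of the set satisfy $|h-h'|_i\le d+\varepsilon$. So $\mathcal C_i$ has diameter at most $d+\varepsilon$ in $|\cdot|_i$.

Apply the law of large numbers on blocks to $z_j^2$ and to $\chi_{\{z_j\le t\}}$ for rational $t$. Almost surely, $Q_{i,z}\to Q$ almost everywhere and the $L^2$-norms converge. Hence $Q_{i,z}\to Q$ in $L^2$. Put
\[
a_i:=\operatorname{dist}(Y|_{I_i},\mathcal C_i),\qquad e_i:=\operatorname{dist}(z|_{I_i},\mathcal C_i),
\]
with distances taken in $|\cdot|_i$. The $e_i$ depend only on the noise and vanish for large $i$, so $\bar e$ is a variable of type $R$. Since $\theta=Y-z$, the triangle inequality gives \eqref{band}. Choose $\varepsilon$ so small that $(1+3\varepsilon)\sqrt{\Gamma(d+\varepsilon)}<C$. The claim follows from Proposition \ref{transfer} and \eqref{large}.
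\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(a)]
Keep the notation of the last proof, and let $\Pi_i$ be the metric projection onto $\mathcal C_i$. Set
\[
\hat\theta:=Y-\Pi_iY\ \text{ on }I_i,\qquad\hat x:=\delta\sum_j\sigma_j^{-1}\hat\theta_jv_j.
\]
Put $\hat x=0$ if the sum has infinitely many nonzero terms. This does not happen when $Q_{i,z}\to Q$. Indeed, $\|Q_{i,Y}-Q_{i,z}\|_{L^2}\le|\theta|_i\to0$ by \eqref{HF}, so $Y|_{I_i}\in\mathcal C_i$ for large $i$.

The projection is nonexpansive, and therefore
\[
|\hat\theta-\theta|_i=|z-\Pi_iY|_i\le e_i+|\Pi_iz-\Pi_iY|_i\le e_i+\min(|\theta|_i,d+\varepsilon).
\]
Let $s$ be as in the proof of Proposition \ref{transfer}. As $d\ge1$, we have $\int\min(s,d+\varepsilon)^2\le(d+\varepsilon)^2\min F_s$. The second inequality in \eqref{round} now gives
\[
\delta^{-1}\|\hat x-x^\dagger\|_w\le(d+\varepsilon)\sqrt{(1+3\varepsilon)L_*}+R.
\]
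Choose $\varepsilon$ small and use \eqref{large}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}(a)]
Let $\langle\cdot,\cdot\rangle_i$ be the inner product belonging to $|\cdot|_i$. Put $\rho_i:=\langle\theta,z\rangle_i/|\theta|_i$ and $g_i:=\langle\theta,\eta\rangle_i/|\theta|_i$, with $0/0:=0$. Then $|\rho_i|\le r|\xi|_i+|g_i|$. Conditioning on $\xi$, and using \eqref{W} and \eqref{blocks}, we get
\[
\E g_i^2\le\frac{w_{n_i}}{V_i}\le\frac{2M}{\varepsilon n_i}.
\]
These bounds are summable. Indeed, $n_i-n_{i-1}\ge V_i/w_{n_i}\ge\varepsilon n_i/(2M)$, so the $n_i$ grow geometrically.

Let $b_i:=(|Y|_i^2-1+r^2)_+^{1/2}$ and $r_i:=\max(r,|\rho_i|)$. Put $\omega_i:=r_i^2-r^2+\big||z|_i^2-1\big|$. From $|Y|_i^2=|\theta|_i^2+2\rho_i|\theta|_i+|z|_i^2$ we obtain
\[
(|\theta|_i-r_i)^2-\omega_i\le b_i^2\le(|\theta|_i+r_i)^2+\omega_i.
\]
Hence $\big|b_i-|\theta|_i\big|\le r_i+\sqrt{\omega_i}$. So \eqref{band} holds with $d=2r$ and
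\[
a_i:=(b_i-r-\varepsilon/2)_+,\qquad e_i:=(r_i-r+\sqrt{\omega_i}-\varepsilon/2)_+.
\]
Almost surely $|\xi|_i\to1$ and $|z|_i\to1$. Together with Chebyshev's inequality and a union bound for the $g_i$, this gives
\[
\PP(e_i=0\text{ for all }i\ge i_0)\to1\qquad(i_0\to\infty),
\]
uniformly in $x^\dagger$ and $\delta$. Each single $e_i$ is bounded by a function of $|z|_i$, because $|\rho_i|\le|z|_i$. Thus $\bar e$ is bounded in probability, uniformly in $x^\dagger$ and $\delta$. For small $\varepsilon$, Proposition \ref{transfer} and \eqref{large} give $p_\kappa(C)\to0$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{th1}(b)]
Let $d=d(\mu)$ and take $s,s'$ from Proposition \ref{game}(b). Realise the noise as $z_j=Q(U_j)$, with $U_j$ i.i.d.\ uniform on $(0,1)$. Put $D_j:=(Q(U_j)-Q(1-U_j))/d$, so that $\E D_j^2=1$. For $0\le n\le N$, let $z^{n,N}$ be the sequence obtained on replacing $U_j$ by $1-U_j$ for $n<j\le N$. It has the same law as $z$. Define
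\begin{equation}\label{pair}
\theta_j:=s(W_j/W_N)D_j,\qquad\theta'_j:=s'(W_j/W_N)D_j\qquad(n<j\le N),
\end{equation}
and $\theta_j=\theta'_j=0$ otherwise. Then
\[
\theta+z=\theta'+z^{n,N},
\]
so the pairs $(\theta,z)$ and $(\theta',z^{n,N})$ produce the same data. Denote their errors \eqref{L} by $L$ and $L'$.

Fix $n$ and let $N\to\infty$. Apply Proposition \ref{lln} to $Q(U_j)^2$, $Q(1-U_j)^2$ and $D_j^2$. Since $s$ is a step function and $w_N/W_N\to0$, almost surely
\begin{equation}\label{limit}
\max_{k\le N}\Big|\frac{L(k)}{W_N}-F_s\Big(\frac{W_k}{W_N}\Big)\Big|\to0,\qquad
\max_{k\le N}\Big|\frac{L'(k)}{W_N}-F_{s'}\Big(\frac{W_k}{W_N}\Big)\Big|\to0.
\end{equation}
Both $L$ and $L'$ are nondecreasing for $k\ge N$.

Let $\mathcal E_{n,N}$ be the event that the following two statements hold.
\begin{itemize}
\item[(i)] The solutions belonging to $\theta$ and $\theta'$ lie in $\Xk$ and satisfy $\|Kx^\dagger\|\le N\delta$.
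\item[(ii)] No $k\in\N_0$ satisfies both $L(k)\le C^2L(0)$ and $L'(k)\le C^2L'(N)$.
\end{itemize}
This event depends neither on $\delta$ nor on the rule. We have $\PP(\mathcal E_{n,N})\to1$ as $N\to\infty$. For (i), use \eqref{member} and the fact that $\sum_{j\le N}D_j^2=O(N)$ almost surely. For (ii), use \eqref{limit}, Proposition \ref{game}(b) and $C^2<\Gamma(d)$.

To get an arbitrarily small probability, we repeat this construction on many scales. Choose an integer $J\ge2+2/\alpha$. Choose successively $0=N_1<\dots<N_J$ such that
\[
\PP(\mathcal E_{N_i,N_l})\ge1-J^{-2}\qquad\text{for all }i<l.
\]
Put $N:=N_J$, and let $\{z\in A\}$ be an event as in the statement. On $\mathcal E_{N_i,N_l}$ the sequences $z$ and $z^{N_i,N_l}$ cannot both lie in $A$, since the rule returns the same index for the same data.

Now let $\zeta^i:=z^{0,N_i}$. For $i<l$, the pair $(\zeta^i,\zeta^l)$ has the same law as $(z,z^{N_i,N_l})$. Hence $\PP(\zeta^i\in A,\ \zeta^l\in A)\le J^{-2}$. By Bonferroni's inequality,
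\[
1\ge\PP\Big(\bigcup_{i\le J}\{\zeta^i\in A\}\Big)\ge J\,\PP(z\in A)-\frac12.
\]
So $\PP(z\in A)\le3/(2J)\le\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(b)]
Choose $a\in(0,1)$ with $C(1+a)<d$. Use \eqref{pair} with $s=a$ and $s'=a+d$ on $(0,1]$. After division by $\sqrt{W_N}$, the quantities $\|\theta-\theta'\|_\N$, $\sqrt{L(0)}$ and $\sqrt{L'(N)}$ tend almost surely to $d$, $a$ and $1$. Replace (ii) by
\[
\|\theta-\theta'\|_\N>C\sqrt{L(0)}+C\sqrt{L'(N)}.
\]
This holds with probability tending to one. When it holds, no element of $\mathcal X$ satisfies \eqref{OI} for both pairs, by the triangle inequality. The rest of the preceding proof is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}(b)]
Take $s,s'$ from Proposition \ref{game}(b) with $d=2r$. Let $\xi'$ be $\xi$ with the signs of the first $N$ entries reversed, and let $z':=r\xi'+\sqrt{1-r^2}\,\eta$. Put
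\[
\theta_j:=s(W_j/W_N)\xi_j,\qquad\theta_j':=-s'(W_j/W_N)\xi_j'.
\]
Then $\theta+z=\theta'+z'$. The pair $(\xi',\eta)$ has the same law as $(\xi,\eta)$, and $\theta'$ is a function of $\xi'$. So the failure probabilities of $(\theta,z)$ and $(\theta',z')$ are both at most $p_\kappa(C)$.

Proposition \ref{lln} again gives \eqref{limit}. Hence (i) and (ii) hold with probability tending to one, and then the rule fails for at least one of the pairs. Letting $N\to\infty$ gives $2p_\kappa(C)\ge1$.
\end{proof}

\subsection{Explicit rules}

In this subsection, $O(L_*)$ denotes a quantity bounded in modulus by $cL_*+R$ for some deterministic $c$. Likewise $o(L_*)$ denotes a quantity bounded by $\varepsilon L_*+R$ for every $\varepsilon>0$, with $R$ depending on $\varepsilon$. If $W_m=O(L_*)$, then $\Delta_m$ and $w_m$ are $o(L_*)$.

Let $n$ minimise $L$. Since $S_n\le L_*$, \eqref{noise} gives $W_n=O(L_*)$ and
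\begin{equation}\label{oracle}
W_n+\|\theta\|^2_{(n,\infty)}=L_*+o(L_*).
\end{equation}

\begin{proof}[Proof of Proposition \ref{propT}]
The index $k_T$ is finite, because $\|Y\|_{(0,m]}/\sqrt{W_m}\to1<\min T$. As in \cite{jahn22}, we treat early and late stopping separately by the triangle inequality.

Suppose that $k:=k_T<n$, and put $t:=W_k/W_n$. The definition of $k_T$ and \eqref{noise} give
\[
\|\theta\|_{(k,n]}\le\big(T(t)+\sqrt{1-t}\big)\sqrt{W_n}+\sqrt{2\Delta_n}.
\]
With \eqref{oracle} we obtain
\[
L(k)\le\gamma_1W_n+\|\theta\|^2_{(n,\infty)}+o(L_*)\le\gamma_1L_*+o(L_*).
\]

Suppose that $k_T>n$, and put $k:=k_T-1\ge n$. The defining inequality fails for $k$ and some $m>k$. With $t:=W_k/W_m$,
\[
\sqrt{L_*}\ge\|\theta\|_{(k,m]}\ge\big(T(t)-\sqrt{1-t}\big)\sqrt{W_m}-\sqrt{2\Delta_m}.
\]
The bracket is at least $\min T-1>0$, so $W_m=O(L_*)$. The same inequality then gives $W_k=tW_m\le(\gamma_2-1)L_*+o(L_*)$. Hence
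\[
L(k_T)\le W_k+w_m+\Delta_m+\|\theta\|^2_{(n,\infty)}\le\gamma_2L_*+o(L_*).
\]
The case $k_T=n$ is trivial, and \eqref{large} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
We start with the upper bounds. For $T\equiv\tau$ we have $\gamma_1=(1+\tau)^2$. The Cauchy--Schwarz inequality gives $\sqrt{1-t}+\sqrt{(\tau^2-1)t}\le\tau$, so $\gamma_2\le\tau^2/(\tau^2-1)$. Now Proposition \ref{propT} applies.

The index $k:=k_{\rm pen}$ exists because its criterion tends to infinity. If $k<n$, then $\|Y\|^2_{(k,n]}\le\lambda(W_n-W_k)$. As above, this gives $L(k)\le(1+\sqrt\lambda)^2L_*+o(L_*)$. If $k>n$, then $\|Y\|^2_{(n,k]}\ge\lambda(W_k-W_n)$, and so
\[
\sqrt{L_*}\ge\|\theta\|_{(n,k]}\ge(\sqrt\lambda-1)\sqrt{W_k-W_n}-\sqrt{2\Delta_k}.
\]
Therefore $W_k=O(L_*)$ and $W_k-W_n\le(\sqrt\lambda-1)^{-2}\|\theta\|^2_{(n,k]}+o(L_*)$. By \eqref{oracle},
\[
L(k)\le\max\big(1,(\sqrt\lambda-1)^{-2}\big)L_*+o(L_*).
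\]

For the lower bounds, fix any $z$ satisfying \eqref{noise}. We give three families of solutions, each zero outside the stated range. By \eqref{member} they lie in $\Xk$ for large $N$.

\emph{Early stopping, both rules.} Take $1<b<\tau$, or $1<b<\sqrt\lambda$ respectively. Let $\theta=-(1+b)z$ on $(0,N]$. Then $\|Y\|^2_{(0,m]}\le b^2S_m$ for all $m$ and $N$. So the selected index $\hat k$ is bounded independently of $N$, and $L(\hat k)/L(N)\to(1+b)^2$. Let $b$ tend to its upper limit.

\emph{Late stopping, $k_T$.} We may assume $\tau^2<2$, since otherwise the first entry of the maximum is the larger one. Take $a\in(\tau^2-1,1)$ and indices $l=l(N)$ with $W_l/W_N\to1-\tau^{-2}$. Let $\theta=az$ on $(l,N]$. Then
\[
\|Y\|^2_{(l,N]}/W_N\to(1+a)^2/\tau^2>\tau^2,
\]
so $k_T>l$ for large $N$. Since $a<1$, the function $L$ is nondecreasing. Hence
\[
L(k_T)/L(0)\ge L(l)/L(0)\to1+(\tau^2-1)/a^2.
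\]
Let $a\downarrow\tau^2-1$.

\emph{Late stopping, $k_{\rm pen}$.} Take $a>\sqrt\lambda-1$ and let $\theta=az$ on $(0,N]$. Uniformly in $k\le N$, the criterion equals $-((1+a)^2-\lambda)W_k+o(W_N)$. So $\liminf W_{k_{\rm pen}}/W_N\ge1$, and therefore $\liminf L(k_{\rm pen})/L(0)\ge a^{-2}$. Let $a\downarrow\sqrt\lambda-1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Condition \eqref{W} holds in both settings. The function $T_*$ is increasing with $T_*(0)>1$, and it has $\gamma_1=\gamma_*$. Since $4/\gamma_*+(\gamma_*-1)^{-2}=1$, the Cauchy--Schwarz inequality gives
\[
2\sqrt{1-t}+\sqrt{\frac t{\gamma_*-1}}
=\frac{2}{\sqrt{\gamma_*}}\sqrt{\gamma_*(1-t)}+\frac{\sqrt{(\gamma_*-1)t}}{\gamma_*-1}\le\sqrt{\gamma_*-t}.
\]
This says that $\gamma_2\le\gamma_*$, so Proposition \ref{propT} proves the first assertion. The second follows from Theorem \ref{th1}(b) with $d(\mu)=2$, because $\alpha>0$ is arbitrary.
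\end{proof}

\section{Numerical comparison}\label{sec5}

Tables \ref{t1} and \ref{t2} evaluate the formulas above to three decimals. For centred exponential noise we used $d(\mu)^2=\int_0^1\log^2\frac{t}{1-t}\,dt=\pi^2/3$.

All entries are thresholds in the limit $\kappa\to\infty$. We have not decided whether the thresholds themselves are attained, and we give no rate for the convergence of the probabilities. The rows with $T\equiv\tau$ describe the modified discrepancy principle in the predictive norm and the balancing principle in the strong norm.

\begin{table}[ht]
\centering
\caption{Infimum of the uniform constants under \eqref{W}.}\label{t1}
\begin{tabular}{lcc}
\toprule
&symmetric noise&centred exponential noise\\
\midrule
all estimators&2.000&1.814\\
all rules&2.094&1.944\\
$k_T$ with $T\equiv1.1322\ldots$&2.132&2.132\\
unbiased risk estimation&2.414&2.414\\
$k_T$ with $T\equiv1.5$&2.500&2.500\\
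\bottomrule
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{The threshold of Theorem \ref{th3}.}\label{t2}
\begin{tabular}{lcccccc}
\toprule
$r$&0&0.1&0.25&0.5&0.75&1\\
\midrule
$\sqrt{\Gamma(2r)}$&1.000&1.104&1.271&1.517&1.732&2.094\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
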